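\documentclass[reprint,amsmath,amssymb,aps,pre,floatfix]{revtex4-2}
\usepackage{amsthm}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\lM}{\ell_{\mathrm M}}
\newcommand{\ls}{\ell^{*}}

\begin{document}

\title{First-Order Collapse Beyond Mean Field in Deadline-Feedback
Fleets: Routing Geometry Selects the Critical Load}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
At what load does a fleet of servers collapse when missed deadlines
generate more work? Mean-field theory gives a bistable wedge between a
recovery spinodal and a collapse spinodal. It does not say whether the
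stochastic system has a phase transition, or where. We answer this for
first-come-first-served queues in which a late job spawns on average
$\alpha<1$ new jobs. We assume service times with an exponential moment,
a positive exponential spawn latency, and symmetric translation-invariant
routing of finite range. When the wedge is open, geometry decides the
answer. A finite fleet that keeps all its feedback is unstable above the
recovery spinodal. On a nonamenable network the critical load approaches
the collapse spinodal as the spectral radius of the routing tends to
zero. On $\Z^D$ the critical load never exceeds an explicit Maxwell
equal-area load inside the wedge, and it converges to that load for
uniform routing over a growing cube. At large finite range the transition
is first order in every dimension, including one. Below the critical
load, any finite piece of the network that discards feedback at its
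boundary recovers from every finite backlog. A single cut therefore
raises the stability limit of a ring of any length, with large routing
range, from the recovery spinodal to at least nearly the Maxwell load.
\end{abstract}

\maketitle

\section{Introduction: Which Boundary Is the Real One?}
\label{sec:intro}

\paragraph{Problem statement.}
A server that misses deadlines can create its own overload, because late
work is retried or consumed unverified and returns as new work. Van
Rooyen \cite{vanrooyen} modeled this loop by a queue in which each late
job spawns $\alpha$ offspring on average. His mean-field closure has a
\emph{lucid} branch with bounded backlog and a \emph{collapsed} branch on
which every job is late. The two coexist for exogenous loads between a
recovery spinodal $1-\alpha$ and a collapse spinodal $\ell_c$. The
classification of the loop in that paper rests on the claim that this
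structure is a true nonequilibrium phase transition. The claim is
supported there by the closure, by simulation and by a single-worker
experiment, and its proof is left as an open program. Since fluctuations
can destroy mean-field bistability, two questions remain. Does the
stochastic fleet have a first-order transition? If so, which point of
the wedge does it select?

\paragraph{Answer and contribution.}
The transition exists, and its position depends on where the offspring
are sent. We work with the stochastic model of \cite{vanrooyen} with
$\alpha<1$, positive spawn latency and any service law with an
exponential moment. The routing is symmetric and translation invariant.
We prove four results.

\emph{(i)}~The closure is an exact bound. The critical load $\ls$ always
lies in $[1-\alpha,\ell_c]$, and the transition is first order whenever
$\ls>1-\alpha$ (Theorem~\ref{thm:jump}).

\emph{(ii)}~When the wedge is open, geometry locates $\ls$
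(Theorem~\ref{thm:main}, Table~\ref{tab:geometry}). Finite closed fleets
select $1-\alpha$. Nonamenable networks approach $\ell_c$ as the spectral
radius of the routing tends to zero. Amenable networks cannot exceed a
Maxwell load $\lM\in(1-\alpha,\ell_c)$. Lattices approach $\lM$ as the
routing range grows, so they have a first-order transition at large
finite range, even in one dimension.

\emph{(iii)}~Below $\ls$, a finite fleet with an open boundary recovers
from any finite backlog without reset or load reduction
(Theorem~\ref{thm:open}).

\emph{(iv)}~For loads above $1-\alpha$, backlogs on a lattice have no
exponential tail. In one dimension the tail is bounded below by a power
law (Proposition~\ref{prop:tail}).

\begin{table}[b]
\caption{\label{tab:geometry}Supremum of the critical load over routing
kernels when the wedge is open. The last two columns are for exponential
service: the values at $(\alpha,\theta)=(1/2,5)$, and the limits for deep
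deadlines $\theta\to\infty$.}
\begin{ruledtabular}
\begin{tabular}{llll}
Geometry & Boundary & Value & $\theta\to\infty$\\
\colrule
finite, closed & recovery spinodal & $0.500$ & $1-\alpha$\\
lattice $\Z^D$ & Maxwell load & $0.594$ & $\sqrt{1-\alpha}$\\
nonamenable & collapse spinodal & $0.653$ & $1$\\
\end{tabular}
\end{ruledtabular}
\end{table}

\paragraph{Prior results.}
Retry storms are the standard example of a metastable failure
\cite{bronson,huang}. Formal treatments include calibrated Markov models
\cite{alvaro} and a compositional theory of faults \cite{farahbakhsh}.
Mean-field bistability is classical in loss networks \cite{ghk}, where
exponentially slow mixing has been proved for a well-mixed model
\cite{olesker}. Anantharam \cite{anantharam} derived a spatial mean-field
limit for a lattice version. Sankararaman, Baccelli and Foss \cite{sbf}
studied an infinite lattice of queues coupled through their service
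rates, and we follow their use of the minimal stationary regime.

That space selects an equal-area point is an old idea. It was proved for
Kac potentials by Lebowitz and Penrose \cite{lp}, and for rapidly stirred
particle systems by Durrett and Neuhauser \cite{dn}; see \cite{durrett}
for discontinuity in one dimension. In coding theory it appears as
threshold saturation, driven by a boundary \cite{kru,yedla}. The role of
amenability recalls the Ising model in a field \cite{js}. A Maxwell
construction is also mentioned, without a formula, in Appendix~E of
\cite{vanrooyen}. We know of no earlier proof of a transition in the
deadline-feedback model.

\paragraph{The route followed here.}
The block arguments of \cite{dn} need the favored phase to invade at a
linear speed. That fails here, because an overloaded server keeps
accumulating backlog, and a collapsed region can last for a time
exponential in its radius. We first show that positive correlation turns
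the closure into an inequality valid on every network
(Sec.~\ref{sec:bound}). A variational argument then produces permanent
droplets above $\lM$ (Sec.~\ref{sec:nucleation}). Below $\lM$ we compare
the fleet with an automaton with unbounded memory, which we control by a
quadratic Lyapunov function (Sec.~\ref{sec:healing} and
Appendix~\ref{app:block}).

\section{Physical Framework}
\label{sec:framework}

\subsection{The fleet}

Servers are indexed by a countable set. Each works at unit speed in order
of arrival and receives exogenous Poisson jobs at rate $\ell\in(0,1]$.
Service times are independent copies of $S>0$, with $\E S=1$ and
$\E e^{cS}<\infty$ for some $c>0$. A job that finds backlog $W$ is
\emph{late} if $W+S>\theta$, where $\theta>0$ is the deadline. A late job
stays in the queue. At its deadline it spawns a Poisson number of
offspring with mean $\alpha\in(0,1)$. Each offspring waits an independent
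exponential latency of mean $\tau>0$ and moves from server $i$ to server
$j$ with probability $P_{ij}$. The matrix $P$ is symmetric, has finitely
many nonzero entries in each row, and has row sums at most one. Missing
mass is discarded. The fleet of \cite{vanrooyen} is the case
$P_{ij}=1/N$.

A fleet is \emph{homogeneous} if the servers form a countable group
$\Gamma$ and $P_{ij}=p(i^{-1}j)$, where $p$ is a symmetric, finitely
supported probability. Its \emph{spectral radius} $\rho$ is the norm of
$P$ on square-summable functions. The \emph{lattice fleet of range $R$}
has $\Gamma=\Z^D$ and $p$ uniform on $\{-R,\dots,R\}^D$. The \emph{open
fleet} on a finite set $B\subset\Gamma$ is obtained by restricting $P$
to $B$.

\subsection{Stationary states}

We use the Poisson embedding of \cite{bm}. Each server carries an
independent Poisson process $\Pi_i$. Its points have a time in
$\mathbb R$ and a height in $\mathbb R_+$, with Lebesgue intensity, and
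each is marked with a service time. Given a field $\Lambda_i(t)\ge0$, a
point of $\Pi_i$ with time $s$ is an \emph{arrival} if its height is less
than $\Lambda_i(s)$. The backlog, possibly infinite, is
\[
W_i(t)=\sup_{s\le t}\bigl[\text{work arriving in }[s,t)-(t-s)\bigr].
\]
Put $g(t)=\tau^{-1}e^{-(t-\theta)/\tau}\ind\{t>\theta\}$ and
\begin{equation}
(\T\Lambda)_j(t)=\ell+\alpha\sum_iP_{ij}
\sum_{s\text{ late at }i}g(t-s).
\label{eq:map}
\end{equation}
The dynamics is $\Lambda=\T\Lambda$. From a given starting time it is
solved by recursion in steps of length $\theta$. The map $\T$ is
increasing in $\Lambda$, $\Pi$, $\ell$, $\alpha$ and $P$. Call a field
\emph{admissible} if it has finite mean, is covariant under time shifts,
is an increasing function of $\Pi$, and depends at time $t$ only on
earlier points. Admissible fields are stationary and ergodic, and $\T$
preserves admissibility.

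\paragraph{The ceiling.}
Declare every arrival late in \eqref{eq:map} and iterate from zero. The
increasing limit $\Lambda^+$ is admissible, satisfies
$\T\Lambda^+\le\Lambda^+$, and has mean
$(I-\alpha P)^{-1}\ell\le\ell/(1-\alpha)$. Let $Y_i$ be the sum of
$g(-s)$ over its arrivals at $i$. The martingale isometry gives
$\|Y_i\|_2\le\|\Lambda_i^+\|_2+(\E\Lambda_i^+/2\tau)^{1/2}$, and likewise
for each iterate. Since $\alpha<1$, induction yields
\begin{equation}
\|\Lambda_i^+\|_2,\ \|Y_i\|_2\le C_*,
\label{eq:L2}
\end{equation}
where $C_*$ depends only on $\alpha$ and $\tau$.

\paragraph{The minimal state.}
Arrivals and lateness are defined by strict inequalities, so $\T$
commutes with increasing limits. Hence
$\Lambda^-=\lim_n\T^n0\le\Lambda^+$ is the smallest fixed point. For the
same reason it is the increasing limit of the fleets started empty at
time $-t$ as $t\to\infty$, of the minimal states at loads
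$\ell'\uparrow\ell$, and of the minimal states of open fleets as
$B\uparrow\Gamma$.

For a homogeneous fleet let $x(\ell)=\E\Lambda_i^-(0)$ be the effective
load. The fleet is \emph{lucid} if the backlogs of $\Lambda^-$ are finite
and \emph{collapsed} if they are infinite. The \emph{critical load} $\ls$
is the supremum of the lucid loads.

\paragraph{Finite states.}
A state at time $0$ consists of the backlogs and the offspring
intensities still owed by earlier late jobs. In a finite fleet we call it
\emph{finite} if, for some $K$, the backlogs are at most $K$ and the
intensity owed to $j$ at time $t\ge0$ is at most
$Ke^{-t/\tau}\sum_iP_{ij}$. The intensities owed by an admissible field
have this form almost surely. We use the following fact twice.
\begin{quote}
(A) In a finite fleet, the minimal state dominates any given finite state
at time $0$ with positive probability.
\end{quote}
Indeed, it suffices that each server receive enough exogenous jobs with
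$S\ge1/2$ during $[-\theta-1,-\theta]$.

\subsection{Three candidate boundaries}

Let $S^e,S^e_1,S^e_2,\dots$ be independent with density $\Prob(S>u)$, and
let $n(w)=\min\{n\ge0:S^e_1+\dots+S^e_n>w\}$. By the Pollaczek--Khinchine
formula, the M/G/1 backlog at load $x<1$ exceeds $w$ with probability
$\E x^{n(w)}$. With $\nu=n(\theta-S)$, the rate of late jobs under
Poisson input is therefore
\[
f(x)=\E x^{1+\nu}\quad(x\le1),\qquad f(x)=x\quad(x\ge1).
\]
The function $f$ is continuous and strictly increasing, is convex on
$[0,1]$, and satisfies $f(x)\le x$. For exponential service
$f(x)=xe^{-(1-x)\theta}$. The closure of \cite{vanrooyen} reads
\[
F(x):=x-\alpha f(x)=\ell .
\]
Put $\ell_c=\max_{[0,1]}F$ and $\alpha^*=1/(1+\E\nu)$. If
$\alpha\le\alpha^*$, then $F$ is increasing and $\ell_c=1-\alpha$.

Suppose $\alpha>\alpha^*$, so that the wedge is open. Then the maximum is
attained at some $x_f<1$, and $\ell_c>1-\alpha$. For $\ell<\ell_c$ let
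$x_-(\ell)$ be the smallest root of the closure. For
$1-\alpha<\ell<\ell_c$ the roots are $x_-<x_+<1<X=\ell/(1-\alpha)$.
Define the potential
\begin{equation}
U_\ell(x)=\int_0^x\bigl(F(v)-\ell\bigr)\,df(v).
\label{eq:U}
\end{equation}
Its local minima are $x_-$ and $X$. The difference
$U_\ell(X)-U_\ell(x_-)$ has derivative $f(x_-)-f(X)<0$ in $\ell$. It is
positive as $\ell\downarrow1-\alpha$ and negative as $\ell\uparrow\ell_c$.
It therefore vanishes at a unique \emph{Maxwell load}
$\lM\in(1-\alpha,\ell_c)$. The global minimizer of $U_\ell$ is unique and
equal to $x_-$ for $\ell<\lM$, and unique and equal to $X$ for
$\ell>\lM$.

At a root, integration by parts gives $U_\ell=\alpha f^2/2-\int_0^xf$.
Thus $\lM=F(x)$, where $x<x_f$ solves
\begin{equation}
\frac{F(x)^2}{1-\alpha}=1-\alpha f(x)^2-2\int_x^1f(v)\,dv .
\label{eq:maxwell}
\end{equation}
For exponential service the integral equals
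$[\theta-1-(\theta x-1)e^{-(1-x)\theta}]/\theta^2$. For every service
law, $\lM<\sqrt{1-\alpha}$, and $\lM\to\sqrt{1-\alpha}$ as
$\theta\to\infty$.

\section{The Phase Diagram Beyond Mean Field}
\label{sec:results}

The assumptions of Sec.~\ref{sec:framework} are in force throughout. As
in \cite{vanrooyen}, the stability ratio $SR$ is the rate of late jobs
divided by the rate of timely ones.

\begin{theorem}[Order of the transition]
\label{thm:jump}
Every homogeneous fleet has $1-\alpha\le\ls\le\ell_c$. For $\ell>\ls$ it
is collapsed and $x(\ell)=\ell/(1-\alpha)$. If $\alpha\le\alpha^*$, then
$\ls=1-\alpha$ and $x(\ell)$ is continuous at $\ls$.

If $\ls>1-\alpha$, the transition is first order. The fleet is still
lucid at $\ls$, with
\[
x(\ls)<1<\frac{\ls}{1-\alpha}=\lim_{\ell\downarrow\ls}x(\ell),
\qquad SR\le\frac{1-\ls}{\ls-1+\alpha}.
\]
For $1-\alpha\le\ell\le\ls$ the lucid state coexists with a second
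stationary state in which every job is late.
\end{theorem}

\begin{theorem}[Geometry selects the critical load]
\label{thm:main}
Let $\alpha^*<\alpha<1$ and consider a homogeneous fleet.

(a) If $\Gamma$ is finite, then $\ls=1-\alpha$.

(b) If $\Gamma$ is amenable, then $\ls\le\lM$.

(c) Fix $D\ge1$ and $\ell<\lM$. For all large $R$, the lattice fleet of
range $R$ is lucid with finite mean backlog, and $x(\ell)\to x_-(\ell)$
as $R\to\infty$. Hence $\ls\to\lM$, and the transition is first order for
all large $R$.

(d) For every $\Gamma$ and $p$, $\ls\ge\ell_c-C_*\rho/(1-x_f)$.
\end{theorem}

\begin{corollary}[Capacity of a geometry]
For $\alpha^*<\alpha<1$, the supremum of $\ls$ over kernels $p$ equals
$1-\alpha$ if $\Gamma$ is finite, $\lM$ if $\Gamma$ is amenable and has
an element of infinite order, and $\ell_c$ if $\Gamma$ is nonamenable.
\end{corollary}

\begin{proof}
In the second case, combine (b) with (c) for kernels supported on an
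infinite cyclic subgroup. In the third, some kernel has $\rho<1$ by
Kesten's theorem \cite{kesten}. Its convolution powers have $\rho\to0$,
and (d) applies.
\end{proof}

\begin{theorem}[Recovery through an open boundary]
\label{thm:open}
Suppose a homogeneous fleet is lucid at load $\ell$. Then in the open
fleet on any finite $B\subset\Gamma$, the backlogs converge in law from
every finite state to the same finite limit. If instead $\ell>\ls$, there
is a finite set $B_0$ such that, for every finite $B\supset B_0$, some
backlog diverges in probability even from the empty state.
\end{theorem}

\begin{proposition}[Heavy tails]
\label{prop:tail}
In the minimal state of a lattice fleet with $R\ge1$ and $\ell>1-\alpha$,
there is $C<\infty$ such that
$\Prob(W_i>w)\ge\exp[-C(\ln w)^D]$ for all $w\ge2$.
\end{proposition}

In one dimension, for $1-\alpha<\ell<\lM$ and large $R$, the lucid
backlog thus has a finite mean but infinite moments of high order.

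\begin{remark}[Supercritical feedback]
Suppose $\E\nu>0$. The dynamics is increasing in $\alpha$, and
$\lM<\sqrt{1-\alpha}\to0$ as $\alpha\uparrow1$. So for $\alpha\ge1$ an
amenable fleet collapses at every positive load, even where the closure
has a lucid branch.
\end{remark}

\section{Positive Correlation: The Closure as an Exact Bound}
\label{sec:bound}

Feedback makes arrivals frequent when backlogs are high. The next lemma
turns this into an inequality that holds on any network.

\begin{lemma}[Closure inequalities]
\label{lem:closure}
Let $\Lambda$ be admissible. At a given server let $x=\E\Lambda$, and let
$y$ be the rate of late jobs. The backlog is almost surely finite if
$x<1$ and almost surely infinite if $x\ge1$. In both cases $y\ge f(x)$.
If $x<1$, then for every $\bar x\in(0,1)$,
\begin{equation}
y\le f(\bar x)+\frac{\E(\Lambda-\bar x)_+}{1-\bar x}.
\label{eq:upper}
\end{equation}
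\end{lemma}

\begin{proof}
By ergodicity $\{W=\infty\}$ has probability $0$ or $1$, and by Loynes'
argument \cite{bb} it has probability $0$ when $x<1$. If $W=\infty$, then
$y=x=f(x)$.

Suppose $W$ is finite and put $G(w)=\Prob(W>w)$. For $w\ge0$ the
stationary process $(W-w)_+$ falls at unit speed while $W>w$. An arrival
that finds backlog $a$ raises it on average by
\[
\E(a+S-w)_+-(a-w)_+=\Prob(a+S^e>w).
\]
Its increments are integrable and so have mean zero. With the Mecke
formula this gives
\begin{equation}
\begin{split}
G(w)&=\E\bigl[\Lambda\,\ind\{W+S^e>w\}\bigr],\\
y&=\E\bigl[\Lambda\,\ind\{W+S>\theta\}\bigr],
\end{split}
\label{eq:takacs}
\end{equation}
where $S$ and $S^e$ are independent of $(\Lambda,W)$. The first identity
is Tak\'acs' formula \cite{bb}.

Both $\Lambda$ and $W$ are increasing functions of $\Pi$. By the
Harris--FKG inequality, increasing functions of a Poisson process are
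nonnegatively correlated \cite{lastpenrose}. Hence
$G(w)\ge x\,\E G(w-S^e)$ for $w\ge0$, while $G=1$ on $w<0$. Iteration
gives $G(w)\ge\E x^{n(w)}$. For $x\ge1$ this contradicts the finiteness
of $W$. For $x<1$, the same inequality applied to $y$ gives
$y\ge x\,\E G(\theta-S)\ge f(x)$.

Finally, let $\delta=\E(\Lambda-\bar x)_+$. Then \eqref{eq:takacs} gives
$G(w)\le\delta+\bar x\,\E G(w-S^e)$, so
$G(w)\le\delta/(1-\bar x)+\E\bar x^{n(w)}$. Substituting into
$y\le\delta+\bar x\,\E G(\theta-S)$ yields \eqref{eq:upper}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:jump}]
Taking means in \eqref{eq:map} gives $x=\ell+\alpha y$. Since
$x\le\ell/(1-\alpha)$, the fleet is lucid for $\ell<1-\alpha$. If it is
lucid, then $x<1$ and $F(x)\ge x-\alpha y=\ell$, so $\ell\le\ell_c$. If
it is collapsed, then $y=x$ and $x=\ell/(1-\alpha)$. For
$\alpha\le\alpha^*$, the bound $F(x)\ge\ell$ forces $x(\ell)\to1$ as
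$\ell\uparrow1-\alpha$, which gives continuity.

Let $\ls>1-\alpha$. For $1-\alpha<\ell<\ls$, the bounds $x<1$ and
$F(x)\ge\ell$ give $x(\ell)\le x_+(\ell)$. The root $x_+$ decreases with
$\ell$, and $x(\ell)$ is left continuous. Hence $x(\ls)<1$. The late
fraction at $\ls$ is $y/x=(1-\ls/x)/\alpha\le(1-\ls)/\alpha$, which gives
the bound on $SR$. For $\ell\ge1-\alpha$ the ceiling has mean at least
one. All its arrivals are then late, so $\T\Lambda^+=\Lambda^+$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(d)]
Let $\Lambda^n=\T^n0$, with mean $x_n$. By \eqref{eq:map} and
\eqref{eq:L2}, $\Lambda^n(0)=\ell+\alpha PY'$, where $(Y_i')$ is an
equivariant function of the independent family $(\Pi_i)$ and
$\|Y'_i\|_2\le C_*$. The action of $\Gamma$ on mean-zero square-integrable
functions of such a family is contained in a multiple of the regular
representation \cite{kt,ln}. Averaging by $p$ therefore has norm at most
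$\rho$ on these functions, and $\|\Lambda_i^n(0)-x_n\|_2\le C_*\rho$. If
$x_n\le x_f$, then \eqref{eq:upper} gives
\[
x_{n+1}\le\ell+\alpha f(x_f)+C_*\rho/(1-x_f).
\]
This is at most $x_f$ when $\ell\le\ell_c-C_*\rho/(1-x_f)$. By induction
$x(\ell)\le x_f<1$.
\end{proof}

\section{Nucleation: Collapse Above the Maxwell Load}
\label{sec:nucleation}

\subsection{Mean-field droplets are real}

\begin{proposition}[Permanent droplets]
\label{prop:droplet}
Consider any finite fleet. Suppose that for some $\ell'<\ell$ the network
closure $u=\ell'+\alpha Pf(u)$ has a nonnegative solution with $u_o>1$ at
a server $o$. Then $W_o=\infty$ in the minimal state at load $\ell$.
\end{proposition}

\begin{proof}
Work first at load $\ell'$. The fields $\Lambda^n=\T^n\Lambda^+$
decrease; let $x^n$ be their vectors of means. Since $f(u)\le u$, we have
$x^0=(I-\alpha P)^{-1}\ell'\ge u$. Lemma~\ref{lem:closure} gives
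$x^{n+1}\ge\ell'+\alpha Pf(x^n)$, so $x^n\ge u$ for all $n$. The limit
$\Lambda^\infty$ is admissible, with mean $x\ge u$. Put
$O=\{i:x_i\ge1\}$, which contains $o$.

The limit is a fixed point. At $i\in O$ every arrival is late, for all
$\Lambda^n$ and for $\Lambda^\infty$. At $i\notin O$, some $x_i^n$ is less
than one. The backlog at a given time then depends, for all later
iterates and for the limit, on the finitely many arrivals of one busy
period of $\Lambda^n$. Almost surely no point has height exactly
$\Lambda^\infty$, so the status of each of these points stabilizes.
Dominated convergence now passes the limit through \eqref{eq:map}.

Start the fleet at load $\ell$ from the time-$0$ state of
$\Lambda^\infty$, with the infinite backlogs on $O$ replaced by a number
$K$. As long as the backlogs on $O$ exceed $\theta$, recursion in steps
of $\theta$ shows that its intensity is at least
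$\Lambda^\infty+\ell-\ell'$. On $O$ the work arriving under this field
has rate greater than one. By the ergodic theorem, for large $K$, with
probability at least $3/4$ these backlogs always exceed $\theta$ and tend
to infinity.

The random initial state lies below some fixed finite state with
probability at least $3/4$. From that fixed state, $W_o(t)\to\infty$ with
probability at least $1/2$. By (A) and the independence of past and
future points, $W_o(t)\to\infty$ with positive probability in the minimal
state. A finite stationary process cannot do this.
\end{proof}

\subsection{The potential selects the phase}

For finite $B\subset\Gamma$ let
$\partial(B)=|B|^{-1}\sum_{i\in B,j\notin B}P_{ij}$. The next lemma is a
form of the potential-function method of \cite{yedla}.

\begin{lemma}[Profiles]
\label{lem:profile}
Let $\bar u\ge1/(1-\alpha)$ and $u_\partial\in\{0,\bar u\}$. For every
finite $B\subset\Gamma$ there is $u:\Gamma\to[0,\bar u]$ such that
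$u=u_\partial$ off $B$, $u=\ell+\alpha Pf(u)$ on $B$, and
\[
\min_{i\in B}U_\ell(u_i)\le\min_{[0,\bar u]}U_\ell
+\tfrac12\bar u^2\,\partial(B).
\]
\end{lemma}

\begin{proof}
Set $y=u_\partial$ off $B$. Over $y\in[0,\bar u]^B$, minimize
\[
\mathcal E(y)=\sum_{i\in B}U_\ell\bigl(f^{-1}(y_i)\bigr)
+\frac\alpha4\sum_{i,j\in\Gamma}P_{ij}(y_i-y_j)^2 .
\]
The derivative in $y_i$ is $f^{-1}(y_i)-\ell-\alpha(Py)_i$. It is negative
at $y_i=0$ and nonnegative at $y_i=\bar u$, so it vanishes at a minimizer.
Take $u=f^{-1}(y)$. A constant trial profile on $B$ gives
$\mathcal E(y)\le|B|\,[\min U_\ell+\frac12\bar u^2\partial(B)]$. The
second sum in $\mathcal E$ is nonnegative, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a,b)]
For (a), let $1-\alpha<\ell'<\ell$ and apply
Proposition~\ref{prop:droplet} to the constant $u=\ell'/(1-\alpha)$.

For (b), let $\lM<\ell'<\ell$. The minimum of $U_{\ell'}$ over $[0,1]$ is
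strictly larger than its global minimum. Amenability gives sets $B$ with
$\partial(B)$ arbitrarily small. Lemma~\ref{lem:profile} at load $\ell'$,
with $u_\partial=0$, then gives a solution of the closure of the open
fleet with some $u_o>1$. By Proposition~\ref{prop:droplet}, $W_o=\infty$
in the open fleet. The homogeneous fleet dominates the open one, so it is
collapsed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:open}]
In the lucid case the minimal backlogs $W^-$ of the open fleet are
finite, by monotonicity. Let $W^0$ and $W^\omega$ be the backlogs started
at time $0$ from the empty state and from a finite state $\omega$. The
minimal state is the limit of empty starts in the past, so
$W^-(t)-W^0(t)\to0$ in probability.

By (A), there is an event of positive probability, determined before time
$0$, on which $W^0\le W^\omega\le W^-$ for all $t\ge0$. The pair
$(W^0,W^\omega)$ is independent of this event. Hence
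$W^\omega(t)-W^0(t)\to0$ in probability, and $W^\omega(t)$ converges in
law to $W^-$.

If $\ell>\ls$, the minimal mean intensity at the identity increases to
$\ell/(1-\alpha)>1$ as $B\uparrow\Gamma$. It exceeds one once $B$ contains
a suitable finite set, and Lemma~\ref{lem:closure} applies.
\end{proof}

\subsection{Droplets dissolve slowly}

\begin{proof}[Proof of Proposition~\ref{prop:tail}]
Declare every arrival late, truncate $g$ to a long bounded interval, use
only points after time $0$, and iterate \eqref{eq:map} $J$ times from
zero. After a fixed time the resulting field $\Lambda^\circ$ agrees with
a stationary one. Since $\ell>1-\alpha$, we can arrange that its mean
then exceeds $1+\delta$ for some $\delta>0$. Let $\mathcal A_i$ be the
event that the work arriving at $i$ under $\Lambda^\circ$ in $[0,t)$ is at
least $(1+\delta)t-K$ for all $t\ge0$. This event is increasing, and it
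has probability at least $1/2$ for large $K$.

Let $Q_m$ be the centered cube of radius $mJR$. By Harris--FKG, with
probability at least $c^{|Q_m|}$ for a constant $c>0$, every $i\in Q_m$
satisfies $\mathcal A_i$ and receives exogenous work greater than
$K+\theta+2$ during $[-1,0)$. Then all arrivals in $Q_m$ are late during
$[0,1]$.

Suppose all arrivals in $Q_j$ are late during $[0,t]$. In $Q_{j-1}$ we
then have $\Lambda^-\ge\Lambda^\circ$ on $[0,t]$, so the backlogs there
exceed $\theta+\delta t$ at time $t$. All arrivals in $Q_{j-1}$ are
therefore late during $[0,(1+\delta)t]$. After $m$ steps, the backlog at
the origin exceeds $\delta(1+\delta)^{m-1}$ at a deterministic time. Use
stationarity and take $m$ of order $\ln w$.
\end{proof}

\section{Healing with Memory: Stability Below the Maxwell Load}
\label{sec:healing}

Below $\lM$, a large lucid region sustains itself and drains the backlog
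next to it. Away from lucid regions, backlog may grow. We encode this in
an automaton on $\Z$ with states $q_k\in\{0,1,2,\dots\}$. For an integer
$A\ge1$ let
\[
\Psi(q)_k=
\begin{cases}
q_k+A&\text{if }q_{k-1},q_k,q_{k+1}>0,\\
(q_k-1)_+&\text{otherwise.}
\end{cases}
\]
The map $\Psi$ is increasing. Put $q(0)=0$ and
$q(n+1)=\Psi(q(n))+\xi(n)$, where the noise variables $\xi_k(n)$ are
independent, identically distributed nonnegative integers.

\begin{lemma}[Stability of the automaton]
\label{lem:automaton}
There are $\varepsilon_A>0$ and $K_A<\infty$ such that
$\E\xi^2\le\varepsilon\le\varepsilon_A$ implies
$\sup_n\E q_0(n)\le K_A\varepsilon$.
\end{lemma}

\begin{proof}
Let $A_1=A+1$ and $\lambda=4A_1^2$. Let $I_r$ be the indicator that
$q_0,\dots,q_r$ are all positive. For a random configuration whose law is
invariant under translations and reflection, define
\begin{gather*}
\mu_r=\E[q_0I_r]=\E[q_rI_r],\\
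H=\sum_{r\ge0}\lambda^r\mu_r,\qquad
\Phi=\sum_{r\ge0}\lambda^r\,\E[q_0q_rI_r].
\end{gather*}
We use no prime for $q=q(n)$, one prime for $q'=\Psi(q)$, and two for
$q''=q(n+1)$. Assume inductively that $H\le1$ and $\Phi<\infty$.

\emph{Deterministic step.} We have $I'_r\le I_r$ and $q'\le A_1q$, so
$H'\le A_1H$. Put $e_-=\ind\{q_{-1}>0\}$ and $e_+=\ind\{q_{r+1}>0\}$. When
$I_r=1$,
\begin{align*}
q_0'q_r'&\le(q_0-1+A_1e_-)(q_r-1+A_1e_+)\\
&\le q_0q_r-\tfrac12(q_0+q_r)+A_1^2(e_-q_r+e_+q_0).
\end{align*}
The last term contributes $2A_1^2\mu_{r+1}$ in expectation. Summing over
$r$ gives
\begin{equation}
\Phi'\le\Phi-H+2A_1^2H/\lambda=\Phi-H/2 .
\label{eq:drift}
\end{equation}

\emph{Droplets use disjoint noise.} A \emph{droplet} is a maximal interval
of positive sites. The map $\Psi$ acts on each droplet separately and can
remove only its endpoints. Noise can create, extend or merge droplets.
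Droplets thus never split. Assign to each droplet the positive noise
variables that fell in it or in its ancestors. Distinct droplets of $q'$
receive disjoint sets.

Setting all other noise to zero reproduces a given droplet exactly. By
monotonicity, its assigned variables therefore guarantee at least its
values. So increasing events about intervals that lie in distinct
droplets occur disjointly. The van den Berg--Kesten--Reimer inequality
\cite{bk,reimer} bounds the probability of disjoint occurrence on a finite
product space by the product of the probabilities. It applies here,
because each event we use depends on finitely many noise variables, which
may be truncated.

\emph{Noise step.} Split $\E[q_0''q_r''I_r'']$ according to the set of
zeros of $q'$ in $[0,r]$. The noise $\xi(n)$ is independent of $q'$. The
empty set contributes at most $\E[q_0'q_r'I_r']+3\varepsilon\mu_r'$.

Now fix a set of $m\ge1$ zeros. It cuts $[0,r]$ into runs of lengths
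$s_0,\dots,s_m\ge0$, where $r=m-1+\sum_as_a$. Each zero needs positive
noise, and
\[
q_0''q_r''\le(q_0'\vee1)(q_r'\vee1)(1+\xi_0)(1+\xi_r).
\]
Averaging over $\xi(n)$ gives a factor at most $4\varepsilon^m$. The runs
lie in distinct droplets of $q'$. Write $q'_0$ and $q'_r$ as sums of
indicators of increasing events and apply the disjoint-occurrence bound.
Each run of length $s\ge1$ then contributes a factor at most
$\mu'_{s-1}$, and each empty run a factor one. After summing against
$\lambda^r$, all nonempty sets of zeros together contribute at most
\[
\sum_{m\ge1}4\varepsilon^m\lambda^{m-1}(1+\lambda H')^{m+1}.
\]
Since $H'\le A_1$, this is $O(\varepsilon)$ for small $\varepsilon$, with
a constant depending only on $A$. The same sum bounds their contribution
to $H''$, to which the empty set contributes at most
$(1+\varepsilon)H'$. With \eqref{eq:drift}, we obtain for some $K=K(A)$
\begin{equation}
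\Phi''\le\Phi-H/2+K\varepsilon,\qquad H''\le A_1H+K\varepsilon .
\label{eq:both}
\end{equation}

\emph{Closing the induction.} The automaton is monotone and starts from
zero, so $q(n)$ increases stochastically with $n$. Thus $\Phi''\ge\Phi$,
and the first bound in \eqref{eq:both} forces $H\le2K\varepsilon$. The
second then gives $H''\le(2A_1+1)K\varepsilon\le1$ for small
$\varepsilon$. The induction continues, and
$\E q_0(n)\le H\le2K\varepsilon$ for all $n$.
\end{proof}

Appendix~\ref{app:block} shows that for $\ell<\lM$ the lattice fleet is
controlled by this automaton, with $A$ fixed and $\varepsilon\to0$ as
$R\to\infty$. This proves Theorem~\ref{thm:main}(c).

\section{Conclusion: Geometry as a Control Parameter}
\label{sec:conclusion}

The first-order collapse proposed in \cite{vanrooyen} survives
fluctuations, and it does so at finite interaction range. The closure
alone does not locate it. Its two spinodals are the limits for finite
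closed fleets and for strongly expanding networks. Lattices with long
routing range select a third boundary, Eq.~\eqref{eq:maxwell}. None of
the three depends on the spawn latency.

\paragraph{Practical consequence.}
For locally routed fleets, the collapse spinodal overstates the
sustainable load. Above $\lM$, every sufficiently large lattice region
develops a permanent overload without any external trigger.

Recovery, on the other hand, need not wait for the load to fall to
$1-\alpha$. A closed ring of $N$ servers with range $R$ is unstable for
every $\ell>1-\alpha$. Cut it at one place, discarding the offspring that
would cross the cut. This affects $2R$ servers, however large $N$ is. By
Theorems~\ref{thm:main}(c) and~\ref{thm:open}, for any $\ell<\lM$ and
sufficiently large $R$, independent of $N$, the cut ring recovers from
every finite state. For deep deadlines $\lM$ is close to
$\sqrt{1-\alpha}$. Recovery can be slow, as the proof of
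Proposition~\ref{prop:tail} shows.

\paragraph{Open program.}
The lattice construction needs a positive latency and gives no useful
estimate of the required range. Zero latency and nearest-neighbor routing
are not settled here. We also do not compute the metastable lifetime of a
finite closed fleet, so the large-deviation principle requested in
\cite{vanrooyen} remains open.

\appendix

\section{Block Construction for the Lattice Fleet}
\label{app:block}

We prove Theorem~\ref{thm:main}(c). Fix $\ell<\lM$ and $\varepsilon_0>0$
with $x_-(\ell)+\varepsilon_0<1$. Constants do not depend on $R$, and
limits are taken as $R\to\infty$.

\subsection{A lucid profile that can move}

Choose $\sigma>0$ with $\beta=\alpha(1+\sigma)(1+2\sigma/\tau)<1$, and put
$\beta_1=(1+\beta)/2$. Cut time into \emph{slots} of length $\sigma$. Let
$N_{iJ}(m)$ count the points of $\Pi_i$ in slot $J$ with height below
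$m$, and put
\[
\zeta_{iJ}=\sup_{m\ge0}\,[N_{iJ}(m)-(1+\sigma)\sigma m].
\]
These variables are independent, identically distributed and nonnegative,
and they have an exponential moment. Define
\[
C_0=\frac{2^D(1+2\sigma/\tau)}{\sigma},\qquad
\bar u=1+\frac{1+C_0(\E\zeta+1)}{1-\beta_1}.
\]

Apply Lemma~\ref{lem:profile} at a load $\ell+4\gamma<\lM$, with
$u_\partial=\bar u$ and $B=[-LR,LR]^D$. Here $\partial(B)\le D/L$, and the
potential has a unique minimizer. So for small $\gamma>0$ and large $L$,
some $o\in B$ has $u_o\le x_-(\ell)+\varepsilon_0$. Moreover
$u\ge\ell+4\gamma+\alpha Pf(u)$ on all of $\Z^D$.

Let $h=\lfloor\gamma R/\bar u\rfloor$. For $k\in\Z$ let $u^k$ and $B_k$ be
the translates of $u$ and $B$ by $kh$ along the first axis. Let $B_k^+$ be
the set of servers within distance $2R$ of $B_k$. A shift by $h$ changes
$Pf(u)$ by at most $\bar uh/(2R+1)\le\gamma$. Hence
\begin{equation}
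\ell+\alpha Pf(u^k)\le u^{k'}-3\gamma\qquad(|k-k'|\le1).
\label{eq:bubble}
\end{equation}
Choose $\eta>0$ with $f(1-\eta)\ge1-\gamma$ and
$x_-(\ell)+\varepsilon_0\le1-\eta$. The \emph{core} of profile $k$ is
$\{i:u_i^k\le1-\eta\}\subset B_k$.

Let $T=\sigma\lceil\sqrt R/\sigma\rceil$, and cut time into \emph{blocks}
$\Delta_n=[nT,(n+1)T)$. A point of $\Pi_i$ with height below $u^k_i$ is
\emph{$k$-flagged} in two cases. Either $i$ is outside the core, or the
point would be late in a queue started empty $T$ time units earlier and
fed by the points with height below $u_i^k$. Flagged points are
independent across servers and have rate at most $f(u_i^k)+\gamma$.

Let $\mathcal G(k,n)$ be the event that both of the following hold.

(G1) For all $j\in B_{k-1}\cup B_k\cup B_{k+1}$ and $t\in\Delta_n$,
\[
\alpha\sum_iP_{ij}\sum_{s}g(t-s)\le\alpha\bigl(Pf(u^k)\bigr)_j+2\gamma,
\]
where $s$ runs over the $k$-flagged points at $i$ in $[t-T,t]$.

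(G2) For all $i\in B_k$ and $s<t$ in $\Delta_{n-1}\cup\Delta_n$, the work
of the points in $[s,t)$ with height below $1-\eta$ is at most
$(1-\eta)(t-s)+\eta T/4$.

Then $\Prob(\mathcal G(k,n))\to1$. For (G1), cover $\Delta_n$ by intervals
of a small fixed length and replace $g(t-s)$ by its supremum over $t$ in
each. Since $g$ has total variation $2/\tau$, this raises the mean by at
most $\gamma/2$. The result is an average of $(2R+1)^D$ independent
variables with uniformly bounded exponential moments. Bernstein's
inequality and a union bound over $O(R^DT)$ cases apply. For (G2), the
exponential maximal inequality gives failure probability $O(e^{-cT})$ at
each of $O(R^D)$ servers.

\subsection{Domination by independent noise}

Tile $\Z^D$ by cubes of side $h$. A \emph{cell} is a cube times a block.
Cells are indexed by $\Z^{D+1}$ with the supremum distance, and we write
$(k,n)$ for the cell $(k,0,\dots,0,n)$. Since $R/h$ is bounded, there is a
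constant $r_1$ with the following property. All cells that meet
$B^+_{k'}\times\Delta_{n'}$, for $|k'-k|\le1$ and $|n'-n|\le2$, lie within
distance $r_1$ of $(k,n)$.

For a cell $a$, let $z_a$ be the least integer $z\ge0$ with two
properties. First, in each slot of $a$ the average of $\zeta_{iJ}$ over
the cube is at most $\E\zeta+1+z$. Second, at each of its servers and for
every $m\ge0$, the work of the points in its block with height below $m$
is at most $(2m+1+z)T$.

The $z_a$ are independent. Chernoff's bound and the exponential maximal
inequality give, for integers $v\ge0$,
\[
\Prob(z_a>v)\le\frac T\sigma e^{-ch^D(1+v)}+h^De^{-cT(1+v)}
\le\varepsilon_1e^{-v},
\]
with $\varepsilon_1\to0$. Using one extra uniform variable per cell,
enlarge $z_a$ so that its tail is exactly $\varepsilon_1e^{-v}$.

\paragraph{Bounding the ceiling.}
Let $m_a$ be the supremum of $\Lambda^+$ on cell $a$. By the exponential
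form of $g$, jobs that arrived before $t-T$ contribute at most
\begin{equation}
e^{-(T-\theta)/\tau}\Lambda_j^+(t-T+\theta)
\label{eq:memory}
\end{equation}
to the intensity at $(j,t)$. For the later jobs we use three bounds:
$N_{iJ}(m)\le(1+\sigma)\sigma m+\zeta_{iJ}$; the sum over slots of
$\sup_{s\in J}g(t-s)$ is at most $(1+2\sigma/\tau)/\sigma$; and
$\sum_iP_{ij}\zeta_{iJ}$ is at most $2^D$ times the largest nearby cube
average. For large $R$ they give
\[
m_a\le1+C_0(\E\zeta+1)+\max_{|b-a|\le r_1}\beta_1m_b
+\max_{|b-a|\le r_1}C_0z_b .
\]
The $m_b$ are identically distributed with finite mean. The remainder
therefore vanishes almost surely on iteration, and
\begin{equation}
m_a\le\bar u-1+C_0\sum_{r\ge0}\beta_1^r\max_{|b-a|\le(r+1)r_1}z_b .
\label{eq:ceiling}
\end{equation}

\paragraph{Combining the failures.}
Let $e_a=1$ if $a=(k,n)$ and $\mathcal G(k,n)$ fails, and $e_a=0$
otherwise. Let $\bar e_a$ indicate that $e_a=1$ or that $z_b>0$ for some
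$b$ within distance $r_1$ of $a$. Censor the contents of every cell with
$z_b>0$. The field $\bar e$ is a function of the censored configuration.
Given that configuration, the positive $z_b$ are independent with tail
$e^{-v}$.

The field $\bar e$ has bounded dependence range and density tending to
zero. By the theorem of Liggett, Schonmann and Stacey \cite{lss}, any such
field is dominated by independent Bernoulli variables with a parameter
$\varepsilon_2\to0$. Multiplying these by the independent geometric
magnitudes gives independent variables $\tilde z_a\ge\max(z_a,e_a)$ with
$\Prob(\tilde z_a>v)=\varepsilon_2e^{-v}$.

For a constant $\kappa\ge r_1$, put
\[
\xi_a=\sum_b\tilde z_b\,\ind\{|a-b|\le\kappa\ln(2+\tilde z_b)\}.
\]
A nonzero term omitted from this sum has $|a-b|>\kappa$ and
$\tilde z_b<e^{|a-b|/\kappa}$. In \eqref{eq:ceiling}, applied at a cell
within distance $r_1$ of $a$, the omitted terms contribute at most
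\[
C_0\sum_{r:\,(r+2)r_1>\kappa}\beta_1^r\,e^{(r+2)r_1/\kappa}.
\]
Fix $\kappa$ so large that this is at most one. With
$C_1=C_0/(1-\beta_1)$, we obtain for all $|b-a|\le r_1$
\begin{equation}
m_b\le\bar u+C_1\xi_a,\qquad z_b\le\xi_a,\qquad e_b\le\xi_a .
\label{eq:control}
\end{equation}

\paragraph{Removing the remaining dependence.}
Represent $\tilde z_b$ as $\max_{v\ge1}v\chi_{bv}$. Here the $\chi_{bv}$
are independent Bernoulli variables with parameters
$p_v=\Prob(\tilde z=v\mid\tilde z\le v)\le2\varepsilon_2e^{1-v}$. Let
$n_v=O(\ln^{D+1}(2+v))$ be the number of cells within distance
$\kappa\ln(2+v)$ of $b$. Represent $\chi_{bv}$ as a product of $n_v$
independent Bernoulli variables $\chi_{bva}$ with parameter
$p_v^{1/n_v}$, one for each such cell $a$. Then
\[
\xi_a\le\xi'_a:=\sum_{b,v}v\,\chi_{bva}.
\]
The $\xi_a'$ are independent and identically distributed. By dominated
convergence,
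\begin{equation}
\|\xi'_a\|_2\le\sum_{v\ge1}v\,n_v\,p_v^{1/(2n_v)}\longrightarrow0 .
\label{eq:small}
\end{equation}

\subsection{Comparison with the automaton}

Let $\Lambda\le\Lambda^+$ be the fleet started empty at time $0$. Say that
$k$ is \emph{calm in block $n$} if $\Lambda\le u^k$ on
$B_k^+\times\Delta_n$. This holds trivially for $n<0$. Let $w_k(n)$ be the
largest backlog in the core of profile $k$ at time $nT$, in units of
$\eta T/2$. By \eqref{eq:control} there is a constant integer $A_0$ with
\begin{equation}
w_k(n+1)\le w_k(n)+A_0(1+\xi_{(k,n)}).
\label{eq:grow}
\end{equation}
If $k$ is calm in block $n$ and $\mathcal G(k,n)$ holds, then (G2) gives
\begin{equation}
w_k(n+1)\le\max\bigl(w_k(n)-1,\,1\bigr).
\label{eq:drain}
\end{equation}

\begin{lemma}[Calm spreads]
\label{lem:spread}
Let $R$ be large. Suppose $k$ is calm in blocks $n-2$ and $n-1$, and
$w_k(n-2)\le1$. If $|k'-k|\le1$ and $\xi_{(k',n)}=0$, then $k'$ is calm in
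block $n$.
\end{lemma}

\begin{proof}
By \eqref{eq:control}, the events $\mathcal G(k,n')$ hold for
$n-2\le n'\le n$. Also $\Lambda^+\le\bar u$ on $B_k^+\cup B^+_{k'}$ during
these blocks. By \eqref{eq:drain}, $w_k(n-1)\le1$.

Suppose $\Lambda\le u^k$ on $B_k^+$ from time $(n-2)T$ up to some time
$t\in\Delta_n$; this is true at $t=nT$. Take a core server and a time
$s\le t$ in $\Delta_{n'}$, with $n'\in\{n-1,n\}$. By (G2), the backlog
present at time $(n'-1)T$ contributes at most
$\eta T/2+\eta T/4-\eta T<0$ to the supremum defining $W_i(s)$. Starting
points between $(n'-1)T$ and $s-T$ contribute at most
$\eta T/4-\eta T<0$. So $W_i(s)$ is determined by the arrivals in
$[s-T,s)$. Consequently every late job in $B_k^+$ during $[(n-1)T,t)$ is
$k$-flagged.

Now let $j\in B_k\cup B_{k'}$, and let $t'\in\Delta_n$ with
$t'\le t+\theta$. Then (G1), \eqref{eq:memory} and \eqref{eq:bubble} give
\begin{align*}
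\Lambda_j(t')&\le\ell+\alpha\bigl(Pf(u^k)\bigr)_j+2\gamma
+\bar u\,e^{-(T-\theta)/\tau}\\
&\le\min\bigl(u_j^k,u_j^{k'}\bigr).
\end{align*}
At the other servers of $B_k^+\cup B_{k'}^+$ both profiles equal
$\bar u\ge\Lambda^+$. Induction in steps of $\theta$ covers $\Delta_n$.
\end{proof}

Run the automaton with $A=A_0+3$ and noise $3A\xi'_{(k,n)}$, setting $q=0$
at negative times. Call step $(k,n)$ \emph{quiet} if $\xi'_{(k,n)}=0$ and
one of $q_{k-1}(n),q_k(n),q_{k+1}(n)$ is zero. A step that is not quiet
satisfies
\begin{equation}
q_k(n+1)\ge q_k(n)+A_0(1+\xi_{(k,n)})+3 .
\label{eq:loud}
\end{equation}
We claim, by induction on $n$, that every quiet step is calm and that
\begin{equation}
w_k(n)\le\max\bigl(q_k(n)-2,\,1\bigr).
\label{eq:invariant}
\end{equation}

Let $(k',n)$ be quiet, with $q_k(n)=0$ and $|k-k'|\le1$. By
\eqref{eq:loud}, each of the steps $(k,n-1)$ and $(k,n-2)$ is quiet or has
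negative time. Both are therefore calm, and $q_k(n-2)\le2$. Thus
$w_k(n-2)\le1$, and Lemma~\ref{lem:spread} shows that $k'$ is calm in
block $n$. The bound \eqref{eq:invariant} passes to $n+1$ by
\eqref{eq:drain} for quiet steps, and by \eqref{eq:grow} and
\eqref{eq:loud} for the others. This proves the claim.

By \eqref{eq:small} and Lemma~\ref{lem:automaton},
$\sup_n\E q_0(n)\to0$. So the probability that $0$ is not calm in block
$n$ tends to zero, uniformly in $n$. With \eqref{eq:L2} and the
Cauchy--Schwarz inequality,
\[
x(\ell)=\lim_{t\to\infty}\E\Lambda_o(t)\le x_-(\ell)+\varepsilon_0+o(1).
\]
For large $R$ this is less than one, and the fleet is lucid. The server
$o$ lies in the core, so \eqref{eq:invariant} and monotone convergence
show that its stationary backlog has finite mean. Lemma~\ref{lem:closure}
gives $F(x(\ell))\ge\ell$, and hence $x(\ell)\ge x_-(\ell)$. Since
$\varepsilon_0$ was arbitrary, $x(\ell)\to x_-(\ell)$.

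Together with Theorem~\ref{thm:main}(b), this gives $\ls\to\lM$. As
$\lM>1-\alpha$, Theorem~\ref{thm:jump} shows that the transition is first
order for large $R$. \hfill$\square$

\end{document}
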